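# Separating Partitions, Privacy and Space for Distance-Sensitive Set Representations in General Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance-sensitive representation of a set $S$ accepts queries within distance $r$ of $S$ and rejects queries farther than $cr$, each with error at most $\alpha$. Cesaretti obtained differentially private representations with $\varepsilon=\ln(2\kappa/\alpha)$ from public partitions of small width and *straddle number* $\kappa$, and asked whether $\kappa$ must enter the privacy and the size of every representation. We show that in general metrics it need not.

We construct one countable metric space that has, at every radius, a purely private representation with $c=10$ and $\varepsilon=O(\log(1/\alpha))$ for finite sets of any size. Given fully random hash functions, $k$ points take $O(k\log(1/\alpha))$ bits. In the same space, at every radius $r\ge1$, every partition of finite width has infinite straddle number. More generally, in every data-independent hashing scheme for $k$ points with error at most $1/4$, the number of keys per point times the number of probes per query is $\Omega(k^{1/(2c+3)})$.

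We also separate privacy from space. For each large $k$ there is a finite metric in which, at $r=1$, $c=2$ and error $1/10$, non-private representations use $O(1)$ bits per point for sets of every size, while $(\varepsilon,1/(100k))$-privacy for $k$ points requires $\varepsilon=\Omega(\log k/\log\log k)$. For pure privacy and constant error, neither gap can exceed a factor $O(\log k)$. The spaces are built for the purpose, and we make no claim about running time.

**Keywords:** differential privacy, distance-sensitive filters, straddle number, data-dependent hashing, graph covers.

## 1 Introduction

A distance-sensitive set representation is a Bloom filter for proximity [8, 12]. It summarizes a set $S$ in a metric space $(U,d)$, and for a query $q$ it distinguishes $d(q,S)\le r$ from $d(q,S)>cr$. If the summary is to be published, one wants it to be differentially private. For exact membership the cost of doing so is understood: at error $\alpha$, both the privacy parameter and the number of bits per point are of order $\log(1/\alpha)$ [17].

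Cesaretti [4] reduced the metric problem to exact membership. One fixes a public partition of $U$ into cells of diameter at most $(c-1)r$ and privately stores the occupied cells. If every ball of radius $r$ meets at most $\kappa$ cells, then $\varepsilon=\ln(2\kappa/\alpha)$ suffices, with $O(\varepsilon)$ bits per point. The main question left open there [4, Section 7.1] is whether arbitrary representations must also pay for $\kappa$, in privacy and in space.

A positive answer would identify three quantities: the logarithm of the straddle number, the optimal privacy parameter, and the optimal number of bits per point. We prove that in general metrics all three are different.

### 1.1 Why this is not routine

Read too literally, the question has uninformative counterexamples. If all distances equal $r$ and $c<2$, the cells must be singletons, although one noisy bit answers every query. That example disappears at $c=2$. Likewise, if $|S|$ is small and the dimension is large, locality-sensitive hashing beats partitions of Hamming space. That example only replaces one public hash function by another, at a cost that grows with $|S|$.

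A real separation should survive any increase of $c$, allow sets of unbounded size, and apply to randomized hashing. It should also not depend on one specially chosen radius. The mechanism must then adapt its hash function to the data. It must do so for clusters of every size, down to clusters too small to disclose much about their location, and it must spend only constant privacy in total.

### 1.2 Our approach: choosing the partition privately

A tree has good partitions once a root is chosen. A regular graph of large degree and girth looks like a tree near every vertex, but has no good partition. We let each cluster of data points choose its own root.

Naming a vertex would cost too much privacy. We therefore pass to a finite cover of the graph in which a cluster of about $2^j$ points can name a sufficient *sketch* of a root with $\mathrm{poly}(j)$ bits. The exponential mechanism selects this sketch at a cost of $\mathrm{poly}(j)/2^j$ to each point. These costs are summable over all cluster sizes.

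### 1.3 What is new

1. Every finite graph has a finite cover on which one can distinguish "near in the cover" from "far in the base" with constant privacy, for data sets of any size (Theorem 4.1). This is the main technical result.
2. Iterating these covers gives a single space that is private at all radii and has no useful public partition.
3. A second construction shows that a representation can be compact for sets of every size and still be expensive to make private.

### 1.4 Results

In a *public hashing scheme* (Definition 2.5), each point receives at most $t$ keys and each query probes at most $\kappa$ keys, by a random rule independent of $S$. Sizes are measured in the model with fully random hash functions, as in [4, 17].

**Theorem 1.1 (Privacy without partitions).** *There is a countable metric space $(U,d)$, with integer distances and finite balls, that has the following properties. The implied constants are absolute.*

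*(a) For every $r>0$ and $\alpha\in(0,1/2)$ there is a pure $O(\log(1/\alpha))$-differentially private $(10,r,\alpha)$-representation of all finite subsets of $U$. For sets of size at most $k$ there is one that uses $O(k\log(1/\alpha))$ bits.*

*(b) For all $r\ge1$, $c>1$ and $k\ge1$, every public hashing scheme for $k$ points with error at most $1/4$ satisfies*
$$t\kappa\ \ge\ \tfrac1{16}\,k^{1/(2c+3)}.$$
*In particular, every partition of $U$ of finite width has infinite straddle number at every radius $r\ge1$.*

**Theorem 1.2 (Space without privacy).** *For every sufficiently large $k$ there is a finite metric space $W_k$ such that, at $r=1$, $c=2$ and error $1/10$:*

*(a) for every $j\ge1$, sets of size at most $j$ have a non-private representation of $O(j)$ bits;*

*(b) every $(\varepsilon,\delta)$-differentially private representation of sets of size at most $k$ with $\delta\le1/(100k)$ has $\varepsilon=\Omega(\log k/\log\log k)$, whatever its size.*

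Proposition 7.1 shows that the first gap is the largest possible, and that the second is within a factor $\log\log k$ of the largest possible.

| Space | Bits per point | Pure privacy | $\ln(2\kappa)$, public hashing |
|---|---|---|---|
| exact membership | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| $U$, with $c=10$, $r\ge1$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(\log k)$ |
| $W_k$, with $c=2$, $r=1$ | $\Theta(1)$ | $\Omega(\log k/\log\log k)$ | $\Omega(\log k/\log\log k)$ |

Table 1: The three costs, as defined in Section 7.1, for at most $k$ points at error $1/10$.

Our spaces are not normed. We do not address the conjecture about $\ell_\infty$ in [4, Conjecture 7.3].

### 1.5 Related work

**Filters and partitions.** Distance-sensitive filters are due to Kirsch and Mitzenmacher [12], and were developed by Goswami et al. [8]. Partitions with small straddle number are also known as sparse [10] or secluded [19] partitions. The straddle-number lower bound in [4] applies to constructions that use such partitions.

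**Data-dependent hashing.** Adapting hash functions to clusters improves the exponent of Euclidean near-neighbour search by a constant factor [2]. Our mechanism also adapts to clusters. Here the adaptation is private, and it removes the dependence on $k$ altogether.

**Sketches and geometry.** Andoni, Krauthgamer and Razenshteyn [1] characterized sketchable norms by embeddings, and Khot and Naor [11] showed that the characterization fails for metrics. Esperet, Harms and Kupavskii [7] studied distance sketches for graph classes. These works concern a single pair of points.

**Graph covers.** Regular graphs of degree at least three and growing girth fail property A, a coarse partitioning property [20]. Homology covers nevertheless give such graphs that embed in Hilbert space and in $\ell_1$ [3, 16]. Lemma 3.3(b) is the wall estimate from that work. We also use voltage covers [9] and Margulis's groups of large girth [14].

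**Privacy and space.** Epasto, Lyu and Manurangsi [6] showed that privacy can increase the memory of a streaming algorithm. Theorem 1.2 is a different kind of statement, since its lower bound allows unlimited space. Its proof uses a factorization argument in the style of Linial and Shraibman [13].

### 1.6 Organization

After the preliminaries, Section 3 builds the covers and Section 4 builds the mechanism. Sections 5 and 6 prove Theorems 1.1 and 1.2. Section 7 bounds the possible gaps and lists open problems. Two standard lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 Metric and graph notation

All metric spaces are countable. The *width* of a partition is the supremum of the diameters of its cells. Its *straddle number* at radius $r$ is the supremum of the number of cells met by a closed ball of radius $r$.

Graphs are finite, simple and connected, and have at least one edge. We identify a graph $G$ with its vertex set and write $d_G$ for its path metric. A walk is *non-backtracking* if it never immediately reverses an edge. If the girth exceeds $g$, a non-backtracking walk of length at most $g$ repeats no vertex, and one of length at most $g/2$ is a shortest path.

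A *cover* $\pi:G\to H$ maps the neighbours of each vertex bijectively onto the neighbours of its image. It preserves degrees and non-backtracking walks and does not increase distances. The girth of $G$ is at least that of $H$.

### 2.2 Differential privacy

Two sets are neighbours if they differ by adding or removing one point. A mechanism is $(\varepsilon,\delta)$-DP if the laws $\mu_S,\mu_{S'}$ of its output on neighbours satisfy $\mu_S(E)\le e^\varepsilon\mu_{S'}(E)+\delta$ for all events $E$. It is *pure*, or $\varepsilon$-DP, if $\delta=0$.

We use adaptive composition, the Laplace mechanism and randomized response [5]. Replacing $S$ by its image under a fixed, possibly partial, map preserves privacy.

**Fact 2.1 (Exponential mechanism [15]).** *Let $Z$ be finite, and suppose that adding a point to $S$ increases each score $\sigma_S(z)$ by an amount in $[0,1]$. Sampling $z$ with probability proportional to $e^{\varepsilon\sigma_S(z)}$ is $\varepsilon$-DP, and*
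$$\Pr\big[\sigma_S(z)\le\max\sigma_S-\tau\big]\le|Z|e^{-\varepsilon\tau}.$$

We also need the usual Poisson tails.

**Fact 2.2.** *Let $N$ be Poisson and $0<\gamma\le1$. If $\mathbb EN\le m$, then $\Pr[N\ge(1+\gamma)m]\le e^{-\gamma^2m/3}$. If $\mathbb EN\ge m$, then $\Pr[N\le(1-\gamma)m]\le e^{-\gamma^2m/2}$.*

### 2.3 Representations

**Definition 2.3.** A *$(c,r,\alpha)$-representation* consists of a randomized encoder $\mathsf{Rep}$ and a deterministic decoder $\mathsf{Query}$. For every permitted set $S$ and every $q$, the decoder accepts with probability at least $1-\alpha$ if some point of $S$ is within $r$ of $q$. It accepts with probability at most $\alpha$ if all points of $S$ are farther than $cr$ from $q$.

When we count bits, we do not charge for a data-independent random string that is drawn with the release and read by the decoder. This is the model with fully random hash functions. Privacy must hold with that string revealed. When we do not count bits, the release may be any random object.

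The majority of $O(\log(1/\alpha))$ independent copies reduces error $1/5$ to $\alpha$. It multiplies size and pure privacy by the number of copies.

The next lemma is minimal random coding, which was used for local privacy in [18].

**Lemma 2.4 (Compression).** *Let $0<\beta\le1/2$. An $\varepsilon$-DP representation of sets of size at most $k$ with error $\alpha$ yields a $2\varepsilon$-DP representation with error $\alpha+\beta$ and $O(k\varepsilon+\log(1/\beta))$ bits.*

### 2.4 Public hashing schemes

**Definition 2.5.** A *public hashing scheme* is a random pair of maps $K,P$ from $U$ to subsets of a countable set of keys, with $|K(x)|\le t$ and $|P(q)|\le\kappa$. We say that $x$ *collides* with $q$ if $K(x)\cap P(q)\ne\emptyset$. The scheme has error $\alpha$ for $k$ points if:

(i) whenever $d(x,q)\le r$, the point $x$ collides with $q$ with probability at least $1-\alpha$;

(ii) for any set of at most $k$ points farther than $cr$ from $q$, the probability that at least one collides with $q$ is at most $\alpha$.

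A partition of width at most $(c-1)r$ and straddle number $\kappa$ is such a scheme, with $t=1$ and error $0$ for every $k$. The definition also includes random partitions, overlapping covers, and multi-table or multi-probe hashing that accepts on any collision. Applying randomized response to the keys, as in the framework of [4], costs privacy about $t\ln(\kappa/\alpha)$.

## 3 Covers with Short Sketches

We want a cover that supports two operations. Coordinate sampling will separate points that are very far apart. Maps into small groups will describe the tree structure among the remaining points.

### 3.1 Groups and potentials

**Lemma 3.1 (Margulis [14]).** *For integers $B\ge1$ and $g\ge2$ there is a finite group $Y(B,g)$ with generators $y_1,\dots,y_B$ in which no nonempty reduced word of length at most $g$ equals the identity, and $\ln|Y(B,g)|=O(g\ln(2B))$.*

Its Cayley graph, with edges $y\sim yy_i^{\pm1}$, is $2B$-regular and has girth greater than $g$.

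A *labelling* of a graph $H$ in a group $Y$ assigns elements $f(u,v)=f(v,u)^{-1}$ to its directed edges. A *potential* for $f$ on a cover $\pi:G\to H$ is a map $\phi:G\to Y$ with $\phi(x')=\phi(x)f(\pi x,\pi x')$ for every edge $xx'$ of $G$.

**Lemma 3.2 (Voltage covers [9]).** *Any finitely many labellings of $H$ in finite groups have potentials on a common finite cover.*

*Proof.* Combine them into one labelling $f$ in the product group $Y$. On $H\times Y$, join $(u,y)$ to $(v,yf(u,v))$ for every edge $uv$, and take a connected component. The first coordinate is a cover and the second is a potential. □

### 3.2 The construction

**Lemma 3.3.** *Given a graph $H$, an integer $g\ge2$ and finite groups $Y_1,\dots,Y_J$, there are finite covers $G\to H_1\to H$, with $H_1$ of girth greater than $g$, such that:*

*(a) every labelling of $H_1$ in any $Y_j$ has a potential on $G$;*

*(b) for some finite set $E$ there is a map $w:G\to\mathbb F_2^E$ with*
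$$\min\{d_G(x,x'),g\}\ \le\ |w(x)+w(x')|\ \le\ d_G(x,x')\qquad\text{for all }x,x',$$
*where $|\cdot|$ is Hamming weight.*

*Proof.* Label the edges of $H$ by distinct generators of $Y(|E(H)|,g)$, and let $H_1$ be the resulting cover. A cycle of length at most $g$ in $H_1$ would give a nonempty reduced word of that length equal to the identity. So $H_1$ has girth greater than $g$.

There are finitely many labellings of $H_1$ in the groups $Y_j$. Let $H_2\to H_1$ carry potentials for all of them. Put $E=E(H_2)$ and label each edge of $H_2$ by its indicator vector in $\mathbb F_2^E$. Let $G\subseteq H_2\times\mathbb F_2^E$ be the resulting cover and $w$ its second coordinate. Potentials pull back from $H_2$ to $G$, which gives (a).

The upper bound in (b) holds because each edge changes one coordinate. For the lower bound, view $w(x)+w(x')$ as a set $A$ of edges of $H_2$, and suppose $|A|\le g$. These are the edges traversed an odd number of times by the projection of a path from $x$ to $x'$. Hence the odd-degree vertices of $A$ are the projections of $x$ and $x'$, or there are none if the projections coincide.

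By the girth bound $A$ is a forest. It is therefore a path between the two projections, possibly empty. Its lift from $x$ ends at a vertex with the same two coordinates as $x'$. Thus $d_G(x,x')\le|A|$. □

### 3.3 Keys in a rooted tree

We use a standard partition of trees. Fix an integer $\rho\ge1$ and a rooted tree with depth function $h$, in which each vertex counts as its own ancestor.

- Let $\mathrm{key}(y)$ be the ancestor of $y$ at depth $\rho\max\{0,\lfloor h(y)/\rho\rfloor-1\}$.
- Let $\mathrm{probe}(y)$ be the set of ancestors of $y$ that are at distance less than $3\rho$ from $y$ and have depth divisible by $\rho$. It has at most three elements.

**Lemma 3.4.** *If $y,y'$ are at tree distance at most $\rho$, then $\mathrm{key}(y)\in\mathrm{probe}(y')$. If $\mathrm{key}(y)\in\mathrm{probe}(y')$, their tree distance is less than $5\rho$.*

*Proof.* The distance from $y$ to $\mathrm{key}(y)$ is less than $2\rho$, which gives the second claim. In the first, the lowest common ancestor has depth at least $\max\{0,h(y)-\rho\}$. So $\mathrm{key}(y)$ is an ancestor of $y'$, at distance less than $3\rho$ from it. □

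## 4 The Private Construction

**Theorem 4.1 (Private covers).** *There is an absolute constant $\varepsilon_*$ with the following property. For every graph $H$ and integer $r_0\ge1$ there is a finite cover $\pi:G\to H$ such that, for every $r\in[1,r_0]$, some $\varepsilon_*$-DP encoder on all subsets $S\subseteq G$ has a decoder that*

*(i) accepts $q$ with probability at least $9/10$ if $d_G(x,q)\le r$ for some $x\in S$;*

*(ii) rejects $q$ with probability at least $9/10$ if $d_H(\pi x,\pi q)>10r$ for all $x\in S$.*

The encoder first reports the crowded fibres of $\pi$. This leaves a number of points bounded in terms of $H$ alone, and the cover is chosen to handle that many. The encoder then splits the remaining points into nested cells. A cell that is crowded for its level selects a root.

### 4.1 Parameters

Level $j\ge1$ handles cells with fewer than $2^j$ data points. Put
$$\alpha_j=\frac1{200j^2},\qquad \lambda_j=\Big\lceil\ln\frac{2^j}{\alpha_j}\Big\rceil,\qquad R_j=\frac{\lambda_j}{\alpha_j},$$
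$$\rho_j=36\lambda_j,\qquad \Lambda_j=54\lambda_jR_j,\qquad B_j=\frac{2^j\Lambda_j}{\alpha_j},$$
$$Y_j=Y(B_j,8\Lambda_j),\qquad \varepsilon_j=2^{2-j}\ln\frac{2|Y_j|}{\alpha_j}.$$
Here $R_jr$ will bound the radius of a cluster in $G$. In its sketch, $\Lambda_j$ will bound the radius and $\rho_j$ will play the role of $r$.

None of these parameters depends on $H$ or $r$. Since $\Lambda_j=O(j^4)$ and $\ln B_j=O(j)$, Lemma 3.1 gives $\varepsilon_j=O(j^52^{-j})$. Therefore
$$\sum_{j\ge1}\varepsilon_j=O(1),\qquad 6\sum_{j\ge1}\alpha_j<\frac1{20}.\tag{1}$$

Let $\theta=\ln(100|H|)$ and choose $J$ with $2^J>2\theta|H|$. Take $G\to H_1\to H$ and $w$ from Lemma 3.3, with $g=R_Jr_0$ and the groups $Y_1,\dots,Y_J$. Fix a potential for every labelling of $H_1$ in these groups. For each $z\in Y_j$, fix a breadth-first spanning tree $T_z$ of the Cayley graph rooted at $z$.

### 4.2 The construction

**Algorithm 1: $\mathsf{Rep}(S)$**

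1. *Crowded fibres.* Mark $v\in H$ if $|S\cap\pi^{-1}(v)|+\mathrm{Lap}(1)>\theta$, with independent noise for each $v$. Let $S'$ be the set of points of $S$ over unmarked vertices.
2. *Nested cells.* For each $j\le J$, draw $I_j\subseteq E$ by including each coordinate independently with probability $\alpha_j/r$. The level-$j$ cell $C_j(u)$ consists of the vertices whose image under $w$ agrees with $w(u)$ on $I_j\cup\dots\cup I_J$. Put $C_{J+1}(u)=G$.
3. *Sketches.* Orient the edges of $H_1$. For each $j$, give every edge an independent word consisting of $\mathrm{Poisson}(27\lambda_j/r)$ independent uniform generators of $Y_j$. Let $\phi_j:G\to Y_j$ be the potential of this labelling.
4. *Roots.* For every $j$ and every level-$j$ cell $C$, independently select a root from $Y_j\cup\{\bot\}$ by Fact 2.1, with parameter $\varepsilon_j$ and scores
$$\sigma(\bot)=2^{j-2},\qquad \sigma(z)=\big|\{x\in S'\cap C:\ d_{Y_j}(\phi_j(x),z)\le\Lambda_j\}\big|.$$
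5. *Keys.* The *active level* of $u$ is the largest $j$ for which $C_j(u)$ has a root $z\ne\bot$. The key of $u$ is $(j,C_j(u),\mathrm{key}(\phi_j(u)))$, computed in $T_z$ with $\rho=\rho_j$. A point with no active level has no key.
6. *Release.* For every possible key, record whether some point of $S'$ has it, and flip these bits independently with probability $1/100$. Publish the bits, the marks, the sets $I_j$, the labellings and the roots.

**Algorithm 2: $\mathsf{Query}(\Pi,q)$**

1. Accept if a marked vertex is within distance $r$ of $\pi q$ in $H$.
2. Otherwise, reject if $q$ has no active level.
3. Otherwise, let $j$ be its active level and $z$ the root. Accept if and only if the bit of $(j,C_j(q),a)$ is $1$ for some $a\in\mathrm{probe}(\phi_j(q))$, computed in $T_z$ with $\rho=\rho_j$.

### 4.3 Analysis

**Lemma 4.2 (Privacy).** *Algorithm 1 is $\varepsilon_*$-DP for $\varepsilon_*=1+\sum_{j\ge1}\varepsilon_j+\ln99$.*

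*Proof.* Step 1 is $1$-DP, because a point lies in one fibre. Given the marks, neighbouring inputs give equal or neighbouring sets $S'$. Steps 2 and 3 do not use the data. At level $j$, a point affects the scores of only one cell, so all roots of that level together cost $\varepsilon_j$. Given the roots, the key is a fixed partial function of the point, so at most one bit changes in Step 6. That step costs $\ln 99$. Adaptive composition finishes the proof. □

Fix $S$ and $q$, and write $S_j=S'\cap C_j(q)$ and $D_j(x)=d_{Y_j}(\phi_j(x),\phi_j(q))$.

**Lemma 4.3 (One level).** *Condition on the marks and on all choices at levels above $j$, and suppose $|S_{j+1}|<2^j$. With probability at least $1-5\alpha_j$, both of the following hold.*

*(a) Every $x\in S_j$ has $D_j(x)\le\Lambda_j$. Moreover, $D_j(x)\le\rho_j$ if $d_G(x,q)\le r$, and $D_j(x)\ge5\rho_j$ if $d_G(x,q)>10r$.*

*(b) If the root $z$ of $C_j(q)$ is $\bot$, then $|S_j|<2^{j-1}$. Otherwise $d_{Y_j}(z,\phi_j(q))\le2\Lambda_j$.*

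*Proof. The cell.* Suppose $x\in S_{j+1}$ has $d_G(x,q)>R_jr$. Since $g\ge R_jr$, Lemma 3.3(b) shows that $w(x)$ and $w(q)$ differ in at least $R_jr$ coordinates. The set $I_j$ misses all of them with probability at most
$$e^{-\alpha_jR_j}=e^{-\lambda_j}\le\alpha_j2^{-j}.$$
So, except with probability $\alpha_j$, all of $S_j$ is within $R_jr$ of $q$. Condition on such an $I_j$.

*The sketch.* Let $x\in S_j$ and $s=d_G(x,q)\le R_jr\le g$. A shortest path from $q$ to $x$ projects to a path with distinct edges in $H_1$. Hence $\phi_j(q)^{-1}\phi_j(x)$ is given by a word of $N\sim\mathrm{Poisson}(27\lambda_js/r)$ generators or inverse generators, whose indices are independent and uniform.

By Fact 2.2, the event $N>\Lambda_j$ has probability at most $e^{-\lambda_j}$. The same bound holds for $N>\rho_j$ when $s\le r$, and for $N<5\rho_j$ when $s>10r$. The probability that $N\le\Lambda_j$ and two consecutive indices agree is at most $\Lambda_j/B_j=\alpha_j2^{-j}$.

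If none of these events occurs, the word is reduced and has length at most $\Lambda_j$. The girth of $Y_j$ then gives $D_j(x)=N$. At most three of the events apply to each $x$, so (a) fails with probability at most $3\alpha_j$.

*The root.* Condition on (a), so that $\sigma(\phi_j(q))=|S_j|$. By Fact 2.1 and the choice of $\varepsilon_j$, except with probability $\alpha_j$,
$$\sigma(z)>\max\{|S_j|,\,2^{j-2}\}-2^{j-2}.$$
If $z=\bot$, this gives $|S_j|<2^{j-1}$. Otherwise it gives $\sigma(z)>0$. Then $z$ is within $\Lambda_j$ of $\phi_j(x)$ for some $x\in S_j$, and hence within $2\Lambda_j$ of $\phi_j(q)$. □

*Proof of Theorem 4.1.* Privacy follows from Lemma 4.2 and (1).

Except with probability $1/100$, every Laplace variable has absolute value at most $\theta$. Then every marked fibre is occupied, and $|S'|\le2\theta|H|<2^J$.

Apply Lemma 4.3 for $j=J,J-1,\dots$ until $C_j(q)$ has a root other than $\bot$. Part (b) supplies the hypothesis for the next level. Except with probability $5\sum_j\alpha_j$, either the conclusions of the lemma hold at the active level of $q$, or $q$ has no active level and $S_1=\emptyset$. Except with probability $3/100$, no probed bit is flipped. Assume all these events.

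*Soundness.* Suppose $d_H(\pi x,\pi q)>10r$ for all $x\in S$. No marked vertex is within $r$ of $\pi q$. If $q$ has active level $j$, a probed key can belong only to a point $x\in S_j$. Such a point has $d_G(x,q)>10r$, so $D_j(x)\ge5\rho_j$. Distances in $T_z$ are at least those in $Y_j$. By Lemma 3.4, the key of $x$ is not probed, and the query is rejected.

*Completeness.* Fix $x\in S$ with $d_G(x,q)\le r$. If $\pi x$ is marked, the query is accepted. Otherwise $x\in S'$. The vectors $w(x)$ and $w(q)$ differ in at most $r$ coordinates, so $x\in S_1$ except with probability $\sum_j\alpha_j$.

In that case $q$ has an active level $j$, and $x$ has the same active level, cell and root $z$. We know that $D_j(x)\le\rho_j\le\Lambda_j$ and $d_{Y_j}(z,\phi_j(q))\le2\Lambda_j$. A shortest path between the two sketches therefore stays within $3\Lambda_j$ of $z$. That ball induces a tree, because the girth exceeds $8\Lambda_j$. So the path lies in $T_z$, and by Lemma 3.4 the key of $x$ is probed.

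In both cases the error is at most $1/100+6\sum_j\alpha_j+3/100<1/10$. □

## 5 A Space Without Good Partitions

### 5.1 The space

For each $n\ge1$, build a tower of covers
$$G_1\to G_2\to\dots\to G_n.$$
The base $G_n$ is the Cayley graph of $Y(n,2^{n+1})$. The cover $G_i\to G_{i+1}$ comes from Theorem 4.1 with $r_0=2^i$. All these graphs are $2n$-regular.

Let $U_n$ be the vertex set of $G_1$, and let $d_i(x,y)$ be the distance between the images of $x$ and $y$ in $G_i$. Then $d_1\ge d_2\ge\dots\ge d_n$. Define
$$d(x,y)=\max_{1\le i\le n}\ \min\{d_i(x,y),\,2^i\}.\tag{2}$$
Every term is a pseudometric and the first is a metric. So $d$ is a metric of diameter at most $2^n$.

Let $U$ be the disjoint union of the $U_n$, with distance $2^{\max\{n,n'\}}$ between points of $U_n$ and $U_{n'}$ for $n\ne n'$. The diameter bound gives the triangle inequality. Distances are integers and balls are finite.

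**Lemma 5.1.** *The endpoints of a non-backtracking walk of length $\ell\le2^n$ in the graph $G_1$ on $U_n$ are at distance exactly $\ell$ in $U$.*

*Proof.* The walk projects to a shortest path in $G_n$. Hence $\ell=\min\{d_n,2^n\}\le d\le d_1\le\ell$. □

### 5.2 The guarantee

*Proof of Theorem 1.1(a).* We first obtain error $1/10$ with constant privacy. For $r<1$, use randomized response on the membership bit of each point. Otherwise choose $i$ with $2^{i-1}\le r<2^i$.

Split $U$ into the block $U_1\cup\dots\cup U_i$ and the blocks $U_n$ for $n>i$. Distinct blocks are more than $r$ apart. We encode the blocks independently and answer each query from its own block. A data point affects only one block.

The first block has diameter at most $2^i\le2r$. Randomized response on whether it contains a data point suffices there.

On $U_n$ with $n>i$, project the data and the query to $G_i$, and apply Theorem 4.1 to the cover $G_i\to G_{i+1}$. Two implications of (2) give correctness.

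- If $d(x,q)\le r$, then $d_i(x,q)\le r$, because $r<2^i$.
- If $d(x,q)>10r$, then $\min\{d_{i'}(x,q),2^{i'}\}>10r$ for some $i'$. Since $10r>2^i$, we have $i'\ge i+1$, and so $d_{i+1}(x,q)>10r$.

Amplify the error to $\alpha/2$. For the size bound, apply Lemma 2.4 with $\beta=\alpha/2$. □

### 5.3 The lower bound

*Proof of Theorem 1.1(b).* Let $s=\lfloor r\rfloor\ge r/2$, and let $\ell$ be the least odd integer greater than $2c$. Then $\ell s>cr$ and $\ell\le2c+2$. Choose $n$ with $2^n\ge\ell s$ and $D:=2n\ge16t\kappa$. We work in $U_n$, and write $N=|U_n|$.

*Step 1 (removing correlated errors).* Fix $q$. Build a set of points farther than $cr$ from $q$ greedily, adding a point whenever it raises the probability of some collision with $q$ by more than $1/(4k)$. By Definition 2.5(ii), this stops with fewer than $k$ points. The event that one of them collides with $q$ has probability at most $1/4$. On that event, replace $P(q)$ by $\emptyset$.

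Do this for every $q$. Now each pair at distance at most $r$ collides with probability at least $1/2$. Each pair at distance greater than $cr$ collides with probability at most $1/(4k)$.

*Step 2 (dense subgraphs).* Call a non-backtracking walk of length $s$ a *hop*. Each vertex starts $Q=D(D-1)^{s-1}$ hops. For each key $\iota$, form an auxiliary bipartite graph, not necessarily connected. Its left side is $\{x:\iota\in K(x)\}$, its right side is $\{q:\iota\in P(q)\}$, and it has an edge for each hop from a left vertex to a right vertex.

In expectation these graphs have at least $NQ/2$ edges in total. They always have at most $N(t+\kappa)\le2Nt\kappa$ vertices in total. Repeatedly delete vertices of degree less than $Q/(8t\kappa)$. This removes at most $NQ/4$ edges. Since degrees are at most $Q$, the expected number of surviving left vertices is at least $N/4$.

*Step 3 (long collisions).* From a surviving left vertex, take $\ell$ successive hops within its surviving graph. Forbid any hop that begins by reversing the last edge traversed. This excludes at most $Q/D\le Q/(16t\kappa)$ choices at each step.

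We obtain at least $(Q/(16t\kappa))^\ell$ non-backtracking walks of length $\ell s$. As $\ell$ is odd, each ends on the right side, so its start collides with its end. Each walk is counted for at most $t$ keys.

There are at most $NQ^\ell$ non-backtracking walks of length $\ell s$ altogether. By Lemma 5.1 their endpoints are more than $cr$ apart. Taking expectations and using Step 1,
$$\frac{N}{4t}\Big(\frac{Q}{16t\kappa}\Big)^\ell\ \le\ \frac{NQ^\ell}{4k}.$$
Hence $k\le(16t\kappa)^{\ell+1}\le(16t\kappa)^{2c+3}$.

Finally, a partition of finite width and finite straddle number would be a scheme with fixed $c$, $t$ and $\kappa$ that works for every $k$. The bound rules this out. □

## 6 Privacy Versus Space

In the next space, distances can be certified in two ways. A short binary string gives a test that is cheap for small sets. A table entry gives a test that is cheap for large sets, provided the encoder publishes an address held by one data point. Privacy prevents the second test and makes the first expensive.

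### 6.1 The space and its compact representation

For large $k$, put
$$m=\Big\lfloor\frac{\log_2k}{0.9}\Big\rfloor,\qquad M=k^4,\qquad \mathcal A=[k]\times[M]\times[M],\qquad \Sigma=\{0,\dots,k\},$$
$$L=\lceil\log_2|\mathcal A|\rceil,\qquad s=\lceil100\ln(100L)\rceil,\qquad \eta=\frac1{100s}.$$
Thus $\eta m=\Theta(\log k/\log\log k)$. We call the elements of $\mathcal A$ *addresses*.

The space $W_k$ has *left points* $(x,\xi,a)\in\{0,1\}^m\times\Sigma^{\mathcal A}\times\mathcal A$. It has *right points* $(y,F,\zeta)$, where $y\in\{0,1\}^m$, $\emptyset\ne F\subseteq\mathcal A$ and $\zeta\in\Sigma^F$. A left point and a right point are

- at distance $1$ if $|x-y|\le\eta m$ and $\xi$ agrees with $\zeta$ on $F$;
- at distance $3$ if $|x-y|>m/100$, $a\in F$, and $\xi$ differs from $\zeta$ at every address of $F$.

All other distinct pairs are at distance $2$. Every triangle has two vertices on the same side, and hence a side of length $2$. So this is a metric.

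*Proof of Theorem 1.2(a).* Two bits record which sides $S$ meets. Reject if $S$ is empty, and accept if $S$ meets the side of the query. Otherwise $S$ lies entirely on the side opposite the query.

We assign one key to each data point and store the keys in a Bloom filter with one hash function and $100j$ bits. Its false-positive rate is at most $1/100$.

*Case $j\le L$.* The key of a point is its binary string restricted to $s$ coordinates, sampled publicly with replacement. The query probes its own key. A pair at distance $1$ gets different keys with probability at most $s\eta=1/100$. A pair at distance $3$ gets the same key with probability at most $0.99^s\le1/(100L)$. A union bound gives error at most $1/50$.

*Case $j>L$.* Now we can afford to write down an address $a^*$.

If $S$ is on the left, take the address of any one data point, and use the keys $\xi(a^*)$. Accept $(y,F,\zeta)$ if $a^*\notin F$, and otherwise probe $\zeta(a^*)$.

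If $S$ is on the right and its sets $F$ have no common address, no query is at distance $3$ from all of $S$. In that case one further bit tells the decoder to accept everything. Otherwise take a common address $a^*$, use the keys $\zeta(a^*)$, and let the query $(x,\xi,a)$ probe $\xi(a^*)$.

By the definition of the distances, the only possible error in this case is a false positive of the Bloom filter. □

### 6.2 What one point can convey

Suppose the representation is $(\varepsilon,\delta)$-DP, and regard its public randomness as part of the release. Fix a set $S_0$ of fewer than $k$ points. Let $\psi(u,q)$ be the probability of accepting $q$ on input $S_0\cup\{u\}$.

**Lemma 6.1.** *There are Hilbert-space vectors with $\|f_u\|\le e^{\varepsilon/2}$ and $\|g_q\|\le1$ such that*
$$0\le\psi(u,q)-\langle f_u,g_q\rangle\le\delta.$$
*Moreover, let $u$ and $q$ be functions of random variables $V$ and $V'$, respectively. Suppose that*
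$$\mathbb E\big[\mathbb E[h(V)\mid V']^2\big]\le\frac1M\,\mathbb E\big[h(V)^2\big]\quad\text{for every mean-zero }h.\tag{3}$$
*Then making $V$ and $V'$ independent, with the same marginals, changes $\mathbb E\psi(u,q)$ by at most $\gamma:=\sqrt{e^\varepsilon/M}+\delta$.*

*Proof.* Let $\mu_0$ and $\mu_u$ be the laws of the release on $S_0$ and $S_0\cup\{u\}$. By privacy, the measure $\min\{\mu_u,e^\varepsilon\mu_0\}$ omits at most $\delta$ of the mass of $\mu_u$. Its density $f_u$ with respect to $\mu_0$ is at most $e^\varepsilon$ and has integral at most $1$. So $\|f_u\|^2\le e^\varepsilon$ in $L^2(\mu_0)$. Let $g_q$ be the indicator of the releases that accept $q$.

Passing to independent variables changes the expected inner product by
$$\big|\mathbb E\big\langle\,\mathbb E[f_u-\mathbb Ef_u\mid V'],\ g_q\big\rangle\big|.$$
By (3), applied coordinatewise, and Cauchy–Schwarz, this is at most $\sqrt{e^\varepsilon/M}$. The remainder lies in $[0,\delta]$, so its expectation changes by at most $\delta$. □

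### 6.3 The lower bound

*Proof of Theorem 1.2(b).* We may assume $\varepsilon\le\ln k$. Then $k\gamma\le1/100+o(1)$.

Draw the following objects independently and uniformly:

- strings $x_1,\dots,x_k,y\in\{0,1\}^m$;
- a function $\beta:[k]\times[M]\to[M]$, whose graph we call $F\subseteq\mathcal A$;
- a permutation $\sigma_a$ of $\Sigma$ for each address $a$;
- indices $h_1,\dots,h_k\in[M]$.

Put $a_i=(i,h_i,\beta(i,h_i))$, $\xi_i(a)=\sigma_a(i)$, and $\zeta(a)=\sigma_a(0)$ for $a\in F$. The data points are $(x_i,\xi_i,a_i)$ and the query is $(y,F,\zeta)$.

A Hamming ball of radius $m/100$ has at most $2^{0.081m}$ points, and $k\le2^{0.9(m+1)}$. So with probability $1-o(1)$ the query is at distance $3$ from every data point. It is accepted with probability at most $0.1+o(1)$.

*Step 1 (the addresses do not help).* One at a time, replace each $a_i$ by an independent uniform element of $\{i\}\times[M]^2$. At step $i$, condition on everything except $V=a_i$ and $V'=\beta(i,\cdot)$. The other data points are then fixed.

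For mean-zero $h$, the conditional expectation $\mathbb E[h(V)\mid V']$ is an average of $M$ independent terms. It has mean zero and variance at most $\mathbb E h(V)^2/M$. Thus (3) holds, and each replacement changes the acceptance probability by at most $\gamma$.

From now on the addresses are independent. Let $\Phi(x_1,\dots,x_k,y)$ be the acceptance probability given the strings, averaged over everything else. For independent strings,
$$\mathbb E\Phi\le0.11+o(1).\tag{4}$$

*Step 2 (the tables do not help).* Fix $i$. Condition on the strings, the addresses, and all tables other than $\xi_i$. At each address $a$, two values of $\Sigma$ remain. An independent uniform bit $b_a$ determines which is $\sigma_a(i)$ and which is $\sigma_a(0)$.

The $i$th data point is a function of $V=b$. For a suitable function $q(\cdot)$, our query is $q(F,\bar b|_F)$, where the bar denotes complementation. The query $(y,F,\xi_i|_F)$ is then $q(F,b|_F)$.

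Both choices of $V'$ have the same marginal law, and both satisfy (3). Indeed, expanding a mean-zero function of $b$ in characters gives
$$\mathbb E\big[\mathbb E[h(b)\mid F,b|_F]^2\big]=\sum_{T\ne\emptyset}\Pr[T\subseteq F]\,\hat h(T)^2\le\frac1M\,\mathbb Eh^2.$$
So the acceptance probabilities of the two queries differ by at most $2\gamma$. The second query is at distance $1$ from the $i$th point whenever $|x_i-y|\le\eta m$. Consequently,
$$\Phi(x_1,\dots,x_k,y)\ge0.9-2\gamma\qquad\text{if }|x_i-y|\le\eta m.\tag{5}$$

*Step 3 (the strings are expensive).* Let $\varphi_i(x,y)=\mathbb E[\Phi\mid x_i=x,\,y]$. The $x_i$ are independent, so $\sum_i\operatorname{Var}_x\varphi_i(x,y)\le1$ for every $y$. Choose $i$ so that $\varphi=\varphi_i$ satisfies
$$\mathbb E_y\operatorname{Var}_x\varphi\le1/k.\tag{6}$$

Write $\hat\varphi(T)=\mathbb E[\varphi(x,y)\chi_T(x)\chi_T(y)]$ for independent uniform $x,y$, where $\chi_T$ are the characters of $\{0,1\}^m$. Apply Lemma 6.1 with all other variables fixed, and then average over them. This gives a function $\varphi'$ with $0\le\varphi-\varphi'\le\delta$ that is an average of functions $\langle f_x,g_y\rangle$.

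Cauchy–Schwarz and Parseval give the first bound below. The second follows from (6) and Parseval:
$$\sum_T|\hat\varphi'(T)|\le e^{\varepsilon/2},\qquad \Big(\sum_{T\ne\emptyset}\hat\varphi'(T)^2\Big)^{1/2}\le k^{-1/2}+\delta\le2k^{-1/2}.\tag{7}$$

Now obtain $y$ from $x$ by flipping each bit independently with probability $\eta/2$. Then $|x-y|\le\eta m$ with probability $1-o(1)$. By (4) and (5), for large $k$ this raises the expectation of $\varphi'$ by at least $1/2$ over the independent case. That is,
$$\sum_{T\ne\emptyset}(1-\eta)^{|T|}\hat\varphi'(T)\ge\frac12.$$

There are at most $2^{0.82m}$ sets with $|T|\le m/4$. By (7) and $k\ge2^{0.9m}$, they contribute at most $2^{0.41m}\cdot2k^{-1/2}=o(1)$. The other sets contribute at most $e^{-\eta m/4}e^{\varepsilon/2}$. For large $k$ this last quantity is therefore at least $1/4$, so
$$\varepsilon\ge\eta m/2-3=\Omega(\log k/\log\log k).\qquad\square$$

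## 7 Optimality and Open Problems

### 7.1 The largest possible gaps

Fix a nonempty metric space, $r$, $c$, and error $1/10$. Define three costs.

- $b_k$ is the least $b\ge1$ such that, for every $j\le k$, sets of size at most $j$ have a representation of at most $bj$ bits.
- $\varepsilon^{\mathrm{opt}}_k$ is the infimum of the pure privacy parameters for sets of size at most $k$.
- $\kappa_k$ is the least number of probes in a public hashing scheme for $k$ points with $t=1$.

**Proposition 7.1.** *In every countable metric space, with absolute constants,*
$$b_k=O(\varepsilon^{\mathrm{opt}}_k),\qquad \varepsilon^{\mathrm{opt}}_k=O(\ln(2\kappa_k)),\qquad \ln(2\kappa_k)=O(b_1\ln(2k)).$$

*Proof.* Comparing the inputs $\emptyset$ and $\{x\}$ at the query $x$ gives $\varepsilon^{\mathrm{opt}}_k\ge\ln9$. Lemma 2.4 with $\beta=1/10$, followed by amplification, gives the first bound.

For the second, apply randomized response with flip probability $1/(10\kappa_k)$ to the set of occupied keys. The error is at most $1/5$, and we amplify.

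For the third, amplify the singleton representation to error $1/(10k)$, and make the encoder's coins public. Let the key of $x$ be the encoding of $\{x\}$. Let $q$ probe all encodings on which it is accepted. There are $2^{O(b_1\ln(2k))}$ encodings, and a union bound gives Definition 2.5(ii). □

Since $b_1\le b_k$, the three costs always lie within a factor $O(\log k)$ of one another. Theorem 1.1 attains this factor between privacy and public hashing. Theorem 1.2 attains it, up to $\log\log k$, between space and privacy.

### 7.2 Further directions

**Smaller spaces.** The constant $\varepsilon_*$ is very large, and $|U_n|$ grows at least as a tower of exponentials. How small can a space be if it has constant privacy at constant $c$, but no good public partition even at a much larger $c$?

**Privacy from compression with slack.** The space $W_k$ has diameter $3$, so Theorem 1.2, unlike Theorem 1.1, does not survive an arbitrary increase of $c$. Do $O(1)$ bits per point, for sets of every size, imply constant privacy at approximation factor $O(c)$?

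## 8 Conclusion

In general metrics the straddle number gives an upper bound on the cost of privacy, but no lower bound. A hash function chosen privately from the data can have constant cost where every public partition of finite width fails. The space needed without privacy does not determine that cost either, at a fixed approximation factor.

## A Deferred Proofs

*Proof of Lemma 2.4.* Let $\mu_S$ be the law of the release, and let $p_S$ be its density with respect to $\mu_\emptyset$. There are countably many sets $S$. So outside one null set, every $p_S$ is positive and at most $e^{k\varepsilon}$, and the densities of neighbours are within a factor $e^\varepsilon$.

Use the random string to draw $n=\lceil e^{k\varepsilon}/\beta^2\rceil$ independent samples $\Pi_1,\dots,\Pi_n$ from $\mu_\emptyset$. Release an index $i$ with probability proportional to $p_S(\Pi_i)$, and answer queries from $\Pi_i$. Both the numerator and the normalizer change by at most a factor $e^\varepsilon$ between neighbours. Hence the index is $2\varepsilon$-DP given the samples.

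Fix $S$ and $q$, and let $\mathcal E$ be the set of releases that answer $q$ wrongly. Put
$$Z=\frac1n\sum_ip_S(\Pi_i),\qquad A=\frac1n\sum_ip_S(\Pi_i)\mathbf 1[\Pi_i\in\mathcal E].$$
The new error probability is $\mathbb E[A/Z]$. Since $0\le A\le Z$, we have $A/Z\le A+|1-Z|$. Finally, $\mathbb EA=\mu_S(\mathcal E)\le\alpha$ and $\mathbb E|1-Z|\le\sqrt{e^{k\varepsilon}/n}\le\beta$. □

*Proof of Lemma 3.1.* By Sanov's theorem, the matrices
$$a=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad b=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
freely generate a subgroup of $\mathrm{SL}_2(\mathbb Z)$. So do the conjugates $y_i=a^iba^{-i}$ for $1\le i\le B$.

Each $y_i^{\pm1}$ has maximum absolute row sum at most $3(1+2i)^2\le27B^2$. A nonempty reduced word of length at most $g$ is therefore a non-identity matrix whose entries have absolute value at most $(27B^2)^g$. It remains different from the identity modulo $N=(27B^2)^g+2$. Let $Y(B,g)$ be the group generated by the $y_i$ modulo $N$. Its order is at most $N^4$. □
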